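\documentclass[twoside,11pt]{article}

\usepackage{amssymb,latexsym,amsfonts,amsmath}

\newcommand{\Ceq}{\stackrel{+}{=}}
\newcommand{\Cleq}{\stackrel{+}{\leq}}
\newcommand{\R}{\mathbb R}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Justifying Second Order Causal Inference\\ via Two Cubic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a binary and a real-valued variable follow a generic second order
exponential model in one causal direction. Janzing, Sun, and Sch\"olkopf showed
that the opposite direction violates the algorithmic Markov condition: samples of
the alleged cause and samples of the alleged mechanism share an amount of
algorithmic information that grows at least logarithmically.
We give an elementary proof with the same constants. It rests on the fact that the
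roots of a polynomial can be estimated as accurately as its coefficients if a fixed
number of advice bits is allowed. In each direction, a cubic equation in low order
moments then leads to the shared parameters. Maximum likelihood asymptotics, Fisher
information, analyticity, and numerical rank checks are no longer needed.
\end{abstract}

\section{Introduction}

Conditional independences cannot tell whether $X$ causes $Y$ or $Y$ causes $X$ when
only these two variables are observed. One way out is to prefer the direction in
which $P({\tt cause})$ and $P({\tt effect}|{\tt cause})$ have a simple form. Sun et
al.~\cite{SJS} proposed second order exponential models as the class of simple
forms. The main theorem of Janzing, Sun, and Sch\"olkopf \cite[Theorem~2]{JSS}
justifies this rule for a binary $X$ and a real-valued $Y$ by showing that the
direction it discards is also excluded by the algorithmic Markov condition. The
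purpose of this paper is a simpler proof of that theorem.

Let us first recall related work. Lemeire and Dirkx \cite{LD} postulated that causal
conditionals are algorithmically independent. Janzing and Sch\"olkopf \cite{JS}
turned this into a Markov condition for single observations and discussed the
mixture of two Gaussians as an example. Janzing and Steudel \cite{JSt} proved an
analogous justification for additive noise models, and Marx and Vreeken \cite{MV}
related the postulate to two-part codes for the data. The only proof of the present
theorem that we know of is the original one. It derives a criterion for general
parametric families from the asymptotic normality of maximum likelihood estimators
\cite[Theorem~1]{JSS}. To apply the criterion, four Fisher information matrices must
be non-singular. This is shown with a rank lemma, gradient computations at special
parameter values (in part numerical), and an analyticity argument that passes to
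generic values. We use none of these steps.

Our idea is easiest to see when $Y$ is Gaussian and $X$ is its effect. Suppose that
we know $p(y|x)$ and want to find $\theta:=p(x=1)$. The third central moment of the
mixture
\[
(1-t)\,p(y|x=0)+t\,p(y|x=1)
\]
is a cubic polynomial in $t$. It vanishes at $t=\theta$, where the mixture is
Gaussian. A statistician would now have to ask which root is the right one and
whether it is simple. For a bound on algorithmic information both questions are
irrelevant, since a fixed number of bits suffices to name the root and its
multiplicity.

The ingredients have well-known ancestors. Lemma~\ref{roots} is a sampling version
of the fact that the computable reals form a real closed field (Rice \cite{Rice};
see Raichev \cite{Raichev} for other such fields). Lemma~\ref{shared} is the usual
argument that two strings are dependent if both determine a complex third one, which
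also underlies \cite{JSS} and \cite[Lemma~3]{JSt}. The cubic (\ref{pearson}) used for
the second direction is the classical equal-variance case of Pearson's method of
moments \cite{Pearson,Rao}; see \cite{AFS,AAR} for modern accounts. The tilting
identity (\ref{tilt}) is familiar from logistic regression \cite{QZ}. Our
contribution is the observation that these facts, together with the cubic above,
already give the whole theorem.

\section{Second order models and the algorithmic Markov condition}

\subsection{The two model classes}

Let $X$ take values in $\{0,1\}$ and $Y$ in $\R$. A second order model for
$Y\rightarrow X$ is given by
\begin{equation}\label{YX}
Y\sim N(\nu,\sigma^2)\,,\qquad
p(x=1|y)=h(y):=\tfrac12\big(1+\tanh(\alpha y+\beta)\big)\,,
\end{equation}
with $\sigma>0$, and a second order model for $X\rightarrow Y$ by
\begin{equation}\label{XY}
p(x=1)=\gamma\,,\qquad Y=\nu_X+Z\,,
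\end{equation}
where $Z\sim N(0,\rho^2)$ is independent of $X$, $0<\gamma<1$, and $\rho>0$.

\subsection{Algorithmic information and generic parameters}

We write $\log$ for $\log_2$, $K$ for prefix Kolmogorov complexity, and
\[
I(s:t):=K(s)+K(t)-K(s,t)
\]
for algorithmic mutual information. The only non-trivial property of $K$ that we
need is the symmetry of information (see, e.g., \cite{GTV}),
\begin{equation}\label{sym}
K(s,t)\Ceq K(s)+K(t|s^*)\,.
\end{equation}
Here $s^*$ is a shortest program for $s$, and a plus sign above a relation means that
it holds up to an additive constant.

As in \cite{JSS}, a parameter vector is generic if its approximations cannot be
compressed. For $z\in\R^d$, let $[z]_n:=\lfloor 2^nz\rfloor$, taken coordinatewise.

\begin{Definition}[Generic vectors]${}$\\
A vector $z\in\R^d$ is generic if $K([z]_n)\geq dn-o(n)$.
\end{Definition}

Almost every vector is generic. Indeed, counting programs shows that the $z$ with
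$K([z]_n)<dn-2\log n$ have Lebesgue measure $O(n^{-2})$, and the Borel--Cantelli
lemma applies. A generic vector has no zero coordinate and no two equal coordinates,
since otherwise $(d-1)n+O(\log n)$ bits would suffice. Thus $\alpha\neq0$ and
$\nu_0\neq\nu_1$ in generic models.

\subsection{What a causal hypothesis predicts}

Under the hypothesis $X\rightarrow Y$, the source $p(x)$ and the mechanism $p(y|x)$
are unrelated objects. Let $U_k$ consist of $k$ values drawn from $p(x)$. Let $V_k$
consist of $k$ pairs drawn from $q(x)p(y|x)$, where $q$ is an independently chosen
input distribution. The two samples have no common ancestor, and neither influences
the other. The algorithmic Markov condition therefore demands that $I(U_k:V_k)$ be
negligible \cite[Section~4.3]{JSS}. The hypothesis $Y\rightarrow X$ makes the same
prediction with $X$ and $Y$ exchanged.

We take each sample to be the first $k$ terms of an i.i.d.\ sequence. To regard it as
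a string, we truncate every real observation $y$ to
$\tilde y:=2^{-\ell_k}\lfloor 2^{\ell_k}y\rfloor$. The precision is left open in
\cite{JSS}; we allow any integers $\ell_k\geq\frac12\log k$.

\section{Justification of second order inference by moments}

\subsection{The main theorem}

\begin{Theorem}[Rejection of the reverse direction]${}$\label{main}
\begin{enumerate}
\item[(a)] Let $p(x,y)$ be given by (\ref{YX}) with generic
$(\nu,\sigma,\alpha,\beta)$. Draw $U_k$ from $p(x)$ and $V_k$ from $q(x)p(y|x)$,
where $0<q(x=1)<1$. Then, almost surely,
\[
I(U_k:V_k)\geq\big(\tfrac12-o(1)\big)\log k\,.
\]
\item[(b)] Let $p(x,y)$ be given by (\ref{XY}) with generic
$(\gamma,\nu_0,\nu_1,\rho)$. Draw $U_k$ from $p(y)$ and $V_k$ from $q(y)p(x|y)$, where
$q$ is any distribution on $\R$ other than a point mass. Then, almost surely,
\[
I(U_k:V_k)\geq\big(1-o(1)\big)\log k\,.
\]
\end{enumerate}
Hence the algorithmic Markov condition rejects $X\rightarrow Y$ in case (a) and
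$Y\rightarrow X$ in case (b).
\end{Theorem}

This is Theorem~2 of \cite{JSS}, including the constants $1/2$ and $1$ that result
from its proof. There the bounds hold with probability tending to one, and $q$ in
case (b) is a mixture of two Gaussians.

We will exhibit a generic vector, of dimension one in (a) and two in (b), that can be
estimated from either sample. The next subsection prepares this with three short
lemmas.

\subsection{Numbers that can be estimated from a sample}

Fix a rational $c$ with $0<c<1/2$.

\begin{Definition}[Estimable numbers]${}$\\
A real number $z$ is estimable from a sample if there is a program which, almost
surely and for all large $k$, computes from the sample of size $k$ a rational number
$z_k=z+O(k^{-c})$.
\end{Definition}

The program may depend on $z$ and on the distribution, but it is a single finite
program for all $k$. The constants in $O(\cdot)$ may also depend on the outcome of
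the sampling.

By the law of the iterated logarithm \cite{HW}, the mean of $k$ i.i.d.\ variables of
finite variance almost surely differs from its expectation by
\begin{equation}\label{lil}
O\big(\sqrt{(\log\log k)/k}\,\big)=O(k^{-c})\,.
\end{equation}
Consequently, if all moments of $Y$ are finite, then $E(Y^r)$ is estimable from
$y$-values and $E(Y^r1_{X=j})$ from $(x,y)$-pairs, for $r=0,1,2,\dots$ Truncation
does no harm: it changes $y^r$ by at most $r(|y|+1)^{r-1}k^{-1/2}$, and the sample
mean of this bound is almost surely $O(k^{-1/2})$.

\begin{Lemma}[Roots are estimable]${}$\\\label{roots}
The numbers estimable from a given sample form a field. It contains the natural
logarithms of its positive elements and every real root of every non-zero polynomial
with coefficients in the field.
\end{Lemma}

\noindent
Proof: The field operations and $\ln$ are computable and locally Lipschitz, so they
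preserve the error bound. Let $z$ be a real root of a non-zero polynomial $f$ with
estimable coefficients. After replacing $f$ with a suitable derivative, we may assume
that $z$ is a simple root. Then $|f(t)|\geq\delta|t-z|$ for some $\delta>0$ on an
interval $J$ around $z$ with rational endpoints. The order of the derivative and the
endpoints are written into the program.

Let $f_k$ be the polynomial with the estimated coefficients, so that
$f_k-f=O(k^{-c})$ uniformly on $J$. Let $z_k$ minimize $|f_k|$ over the integer
multiples of $1/k$ in $J$. Comparison with the multiple closest to $z$ gives
$f_k(z_k)=O(k^{-c})$. Hence $\delta|z_k-z|\leq|f(z_k)|=O(k^{-c})$. $\Box$

\begin{Lemma}[Shared parameters give shared information]${}$\\\label{shared}
Let $z\in\R^d$ be generic, and let its coordinates be estimable both from $U_k$ and
from $V_k$. Then $I(U_k:V_k)\geq(cd-o(1))\log k$ almost surely.
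\end{Lemma}

\noindent
Proof: Put $n:=\lfloor c\log k\rfloor$ and $s:=[z]_n$. From either sample we can
compute $s$ up to an integer vector that stays bounded as $k$ grows. Hence
$K(s,U_k)\leq K(U_k)+O(1)$, and likewise for $V_k$. Describing first $s$ and then the
two samples, we obtain from (\ref{sym})
\begin{align*}
K(U_k,V_k)&\Cleq K(s)+K(U_k|s^*)+K(V_k|s^*)\\
&\Ceq K(s,U_k)+K(s,V_k)-K(s)\,.
\end{align*}
Thus $I(U_k:V_k)\geq K(s)-O(1)\geq dn-o(n)$. $\Box$

\begin{Lemma}[Change of parameters]${}$\\\label{change}
Let $w=\Phi(z,z')\in\R^4$ be generic, where $z\in\R^d$, $z'\in\R^{4-d}$, and $\Phi$
is computable and Lipschitz near $(z,z')$. Then $z$ is generic.
\end{Lemma}

\noindent
Proof: From $n$, $[z]_n$, and $[z']_n$ we can compute $[w]_n$ up to a bounded integer
vector. Therefore $4n-o(n)\leq K([w]_n)\leq K([z]_n)+(4-d)n+O(\log n)$. $\Box$

\subsection{Proof of the main theorem}

It suffices to verify the assumptions of Lemma~\ref{shared}, with $d=1$ in case (a)
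and $d=2$ in case (b). The theorem then follows by letting $c$ tend to $1/2$ through
the rationals. We write $E$ for expectations under $p$ and $E_q$ for those under the
distribution of $V_k$.

\subsection*{Case (a): the model for $Y\rightarrow X$}

The shared parameter is $\theta:=p(x=1)$.

\medskip\noindent
{\it Estimation from $U_k$.} Take the relative frequency of ones and use (\ref{lil}).

\medskip\noindent
{\it Estimation from $V_k$.} The conditional moments
\[
m_{jr}:=E(Y^r|X=j)=E_q(Y^r1_{X=j})\,/\,E_q(1_{X=j})
\]
are finite for all $r$ and hence estimable. Set $M_r(t):=(1-t)\,m_{0r}+t\,m_{1r}$, so
that $M_r(\theta)=E(Y^r)$. The third central moment of a Gaussian is zero. Thus
$t=\theta$ solves
\begin{equation}\label{skew}
M_3(t)-3M_1(t)M_2(t)+2M_1(t)^3=0\,.
\end{equation}
The coefficient of $t^3$ is $2(m_{11}-m_{01})^3$. It is non-zero because $h$ is
strictly monotone, which gives
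\[
\theta(1-\theta)(m_{11}-m_{01})={\rm Cov}(X,Y)
=E\big[(Y-\nu)(h(Y)-h(\nu))\big]\neq0\,.
\]
By Lemma~\ref{roots}, $\theta$ is estimable.

\medskip\noindent
{\it Genericity.} The Gaussian integral $\theta=E(h(Y))$ is a smooth computable
function of $(\nu,\sigma,\alpha,\beta)$. As a function of $\beta$ it increases from
$0$ to $1$ with positive derivative. Hence $\beta$ is a smooth function of
$(\theta,\nu,\sigma,\alpha)$, computable by inverting a strictly monotone function.
Apply Lemma~\ref{change} with $z=\theta$ and $z'=(\nu,\sigma,\alpha)$.

\subsection*{Case (b): the model for $X\rightarrow Y$}

By Bayes' rule,
\begin{equation}\label{odds}
p(x=1|y)=e^{ay+b}\,p(x=0|y)\,,
\end{equation}
where
\begin{equation}\label{ab}
a:=\frac{\nu_1-\nu_0}{\rho^2}\,,\qquad
b:=\ln\frac{\gamma}{1-\gamma}-\frac{a\,(\nu_0+\nu_1)}{2}\,.
\end{equation}
The shared parameter is $(a,b)$.

\medskip\noindent
{\it Estimation from $U_k$.} The mean $m$ and the central moments $\mu_r$ of $Y$ are
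estimable. Write $Y-m=T+Z$ with $T:=\nu_X-m$. The two values $\nu_0-m$ and $\nu_1-m$
of $T$ are the roots of a quadratic $t^2-vt-u$. From $T^2=vT+u$ and $E(T)=0$ we get
successively
\[
E(T^2)=u>0\,,\qquad E(T^3)=uv\,,\qquad E(T^4)=uv^2+u^2\,.
\]
Adding the independent Gaussian $Z$ yields
\[
\mu_2=u+\rho^2\,,\qquad \mu_3=uv\,,\qquad \mu_4-3\mu_2^2=uv^2-2u^2\,,
\]
and eliminating $v$ leaves
\begin{equation}\label{pearson}
2u^3+(\mu_4-3\mu_2^2)\,u-\mu_3^2=0\,.
\end{equation}
By Lemma~\ref{roots}, $u$ is estimable. So are, in turn, $v=\mu_3/u$,
$\rho^2=\mu_2-u$, the roots $\nu_0-m$ and $\nu_1-m$ of the quadratic,
$\gamma=(m-\nu_0)/(\nu_1-\nu_0)$, and finally $a$ and $b$.

\medskip\noindent
{\it Estimation from $V_k$.} Let $J=[y_-,y_+)$ be an interval with dyadic rational
endpoints and $q(J)>0$. Integrating (\ref{odds}) over $J$ with respect to $q$ gives
\begin{equation}\label{tilt}
E_q\big(X1_{Y\in J}\big)=e^b\,E_q\big((1-X)\,e^{aY}1_{Y\in J}\big)>0\,.
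\end{equation}
For large $k$ we can therefore define, computably from the sample,
\[
L_J(t):=\ln\sum_{i:\,\tilde y_i\in J}x_i\;-\;
\ln\sum_{i:\,\tilde y_i\in J}(1-x_i)\,e^{t\tilde y_i}\,.
\]
For large $k$, truncation preserves membership in $J$ and changes each $e^{ay_i}$ by
a factor $1+O(k^{-1/2})$. Thus (\ref{lil}) and (\ref{tilt}) give the first of the
relations
\begin{equation}\label{curves}
L_J(a)=b+O(k^{-c})\,,\qquad -L_J'(t)\in J\quad\mbox{for all }t\,.
\end{equation}
The second holds because $-L_J'(t)$ is a weighted average of points of $J$.

Since $q$ is not a point mass, we can fix two such intervals, with $J_1$ to the left
of $J_2$ at a distance $\delta>0$. By (\ref{curves}), the function $L_{J_1}-L_{J_2}$
has derivative at least $\delta$ everywhere, and its value at $a$ is $O(k^{-c})$. It
therefore has a unique zero $\hat a$, and $\hat a=a+O(k^{-c})$. Again by
(\ref{curves}), $L_{J_1}(\hat a)=b+O(k^{-c})$. We can compute $\hat a$ to any accuracy
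by searching for a sign change. Hence $a$ and $b$ are estimable.

\medskip\noindent
{\it Genericity.} Solving (\ref{ab}) gives
\[
\nu_1=\nu_0+a\rho^2\,,\qquad \gamma=\big(1+e^{-b-a(\nu_0+\nu_1)/2}\big)^{-1}\,.
\]
Apply Lemma~\ref{change} with $z=(a,b)$ and $z'=(\nu_0,\rho)$. This completes the
proof of Theorem~\ref{main}. $\Box$

\section{Discussion}

The proof separates two roles that genericity plays in \cite{JSS}. Our estimation
steps work for {\it every} model in which $X$ and $Y$ are dependent, that is,
whenever $\alpha\neq0$ or $\nu_0\neq\nu_1$, respectively. Beyond that, genericity
only ensures that the shared digits are incompressible. The Fisher information
criterion of \cite{JSS} concerns other parametric families as well; we have bypassed
it and make no claim about it.

In case (a), the estimation used only that $Y$ has finite moments, zero skewness, and
non-zero correlation with $X$. The bound therefore holds for every such distribution
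with generic $p(x=1)$. This includes the thresholded Gaussian that serves as a
motivating example in \cite{JSS} and is only a limit of second order models.

Finally, two samples of equal size always have the number $k$ in common, and for most
$k$ this alone is worth about $\log k$ bits. The dependence in Theorem~\ref{main} is
not of this kind. The bounds hold for all large $k$, in particular for powers of two
with $\ell_k=\log k$, where sample size and precision together take only
$O(\log\log k)$ bits to describe.

\end{document}
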